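# Inference for Multi-source Stable Variable Importance beyond the $n^{-1/4}$ Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable importance of an exposure is the largest predictive gain that a shared model can guarantee in each of several data sources. Wang, Si, Guo and Liu (2024) proved root-$n$ normality for an estimator of this maximin value. They require unique adversarial weights and a learner with error $o_p(n^{-1/4})$ on every mixture of the sources. We construct an estimator that is root-$n$ normal, with a consistent standard error, without either requirement. Its rate conditions concern only the maximin predictor and the baselines, so the other mixture regressions may be arbitrarily rough. These functions must be approximable by bounded features. For least squares no learning rate is assumed. For other smooth concave objectives, a pilot with $L^3$ error $o_p(n^{-1/6})$ suffices. In the nonparametric model on $[0,1]^d$, the required smoothness falls from $s>d/2$ for all mixtures to $s>d/4$ for the maximin predictor and the baselines. This threshold is exact: for $s\le d/4$, no estimator is root-$n$ normal at every distribution in the model.

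**Keywords:** Variable importance; Maximin value; Non-unique saddle points; Stochastic approximation; Minimal smoothness.

## 1 Introduction

### 1.1 Background and motivation

An exposure $X$ may predict an outcome $Y$, given covariates $Z$, in one population and not in another. Wang et al. (2024) proposed the MIMAL importance $I^*$ to measure the predictive value that $M$ populations have in common. It is the value of a game: a learner chooses a shared effect of $X$ and source-specific adjustments for $Z$, and an adversary chooses mixture weights $q$.

Their main result (Theorem 2, extended to adjustment covariates in Theorem 3) is a central limit theorem for a cross-fitted estimator of $I^*$. It assumes that:

1. the regression on the $q$-mixture is learned with error $o_p(n^{-1/4})$, uniformly in $q$;
2. the optimal mixture reward is strictly convex in $q$;
3. the covariate laws overlap, and the mixture regression is Lipschitz in $q$.

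The first condition is demanding. For $s$-smooth functions of $d$ variables, the best learning rate is $n^{-s/(2s+d)}$ (Stone, 1982), so it needs $s>d/2$. It also covers mixtures that play no part in $I^*$. The second condition fails as soon as two sources have the same law. Wang et al. handle that case with a fixed penalty, which changes the target, and leave inference for the unpenalized target open.

### 1.2 Related works

**Variable importance and maximin inference.** For one source, Williamson et al. (2021, 2023) established normal limits under $n^{-1/4}$ conditions of the kind used in double machine learning (Chernozhukov et al., 2018). Balakrishnan et al. (2023) showed that first-order estimators of several basic functionals cannot be improved if only learning rates are known. We will therefore use approximation structure. Maximin effects go back to Meinshausen and Bühlmann (2015). Guo (2024) and Guo et al. (2025) treat nonstandard inference for finite-dimensional maximin coefficients. The ridge penalty on the weights is due to Guo (2024); we let it vanish.

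**Functional estimation with slowly converging nuisances.** The threshold $d/4$ is classical for smooth functionals of one distribution (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008, 2009). For regression functionals it is reached without a smooth covariate density by empirical higher-order influence functions (Liu et al., 2017) and by double cross-fitting (Newey and Robins, 2018; McClean et al., 2024). Recent work treats bilinear forms (Liu et al., 2026), implicitly defined treatment parameters (Zhang et al., 2026), and smooth functionals in Banach spaces (Chang and Kuchibhotla, 2026). We do not claim the single-source threshold as new. These results do not cover the maximin value, which need not be differentiable and whose nuisance function depends on weights that may not be identified.

We borrow four ideas:

- expanding to second order around a pilot, as in the higher-order literature above;
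- the low bias of cross-fitted plug-in estimators (Newey and Robins, 2018);
- estimating powers of a covariance by products over ordered observations (Kong and Valiant, 2018);
- the fact that least-squares stochastic gradient iterates follow the population gradient path in mean (Bach and Moulines, 2013; Dieuleveut and Bach, 2016).

### 1.3 Our results and contributions

Theorem 1 gives asymptotic linearity and a consistent standard error without any of the three conditions listed above. When the weights are unique, the limit is the one found by Wang et al. Corollary 1 shows that the learning rates they obtain are one way to meet our rate conditions. Theorems 2 and 3 identify $s>d/4$ as the exact smoothness requirement.

Two facts drive the proof. First, a statistic computed along one stochastic gradient pass has a mean that lies between two population ridge values. The variance of the learner contributes no bias. Second, the mixture reward grows quadratically away from the set of optimal weights, whatever that set is. This growth absorbs the errors made at rough mixtures, for which we have no rate.

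We use somewhat more regularity than Wang et al.: a three times differentiable objective, bounded predictors, and moment bounds on the score. These are compatible with the least-squares, logistic and Poisson objectives that they study. Our limits, like theirs, are for a fixed distribution.

### 1.4 Outline of the paper

Section 2 defines the target and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2 Setup and Framework

Source $m\in[M]$ provides $n_m$ independent copies of $(Y,X,Z)$. The sources are independent, $M$ is fixed, $n=n_1$, and $n_m/n\to\rho_m\in(0,\infty)$. Write $\mathbb E_m$ and $\widehat{\mathbb E}_m$ for the population and sample means in source $m$, and $\Delta^M$ for the simplex. The letters $c,C$ denote positive constants that do not depend on $n$, $q$ or the data.

Let $\mathcal F$ be a linear space of functions of $(x,z)$ that are square-integrable in every source. Let $\mathcal G_m$ be a linear space of functions of $z$ that are square-integrable in source $m$. The predictors form the space

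$$\mathcal H=\{h=(f+g_1,\dots,f+g_M):f\in\mathcal F,\ g_m\in\mathcal G_m\},\qquad \|h\|_p^p=\sum_m\mathbb E_m|h_m|^p .$$

The setup without $Z$ is the case $\mathcal G_m=\{0\}$. Wang et al. restrict the spaces to large norm balls; we omit that constraint.

For an objective $\ell(y,u)$, concave in $u$, define

$$\beta_m=\sup_{b\in\mathcal G_m}\mathbb E_m\ell(Y,b),\qquad R_m(h)=\mathbb E_m\ell(Y,h_m)-\beta_m,\qquad I^*=\sup_{h\in\mathcal H}\min_mR_m(h).$$

The optimal mixture reward and the set of adversarial weights are

$$\lambda^*(q)=\sup_{h\in\mathcal H}\sum_mq_mR_m(h),\qquad Q^*=\operatorname*{argmin}_{q\in\Delta^M}\lambda^*(q).$$

Primes denote derivatives in $u$.

**Assumption 1 (Regularity).**

(a) The map $u\mapsto\ell(y,u)$ is three times continuously differentiable. On each compact interval, $c\le-\ell''\le C$ and $|\ell'''|\le C$, uniformly in $y$.

(b) The suprema defining $I^*$ and $\beta_m$ are attained at some $\bar h\in\mathcal H$ and $\bar b_m\in\mathcal G_m$, bounded in absolute value by a known constant $B$.

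(c) For $u=\bar h_m$ and $u=\bar b_m$, we have $\mathbb E_m\ell(Y,u)^2<\infty$, $\mathbb E_m\ell'(Y,u)^4<\infty$ and $\mathbb E_m[\ell'(Y,u)^2\mid X,Z]\le C$.

We fix one such $\bar h$; it need not be unique. Put

$$e_m=\ell'(Y,\bar h_m),\qquad \psi_m=\ell(Y,\bar h_m)-\ell(Y,\bar b_m),\qquad \sigma_m^2=\operatorname{Var}_m(\psi_m).$$

## 3 Method

### 3.1 One-pass estimation of a mixture reward

Split each source into $K\ge2$ folds of equal size, up to rounding, with $K$ fixed. For a given fold, the other folds may be used in any way to construct the following objects.

- **Pilots** $\tilde h_m(x,z)$ and $\tilde b_m(z)$, bounded by $B$.
- **Feature maps** $\phi_m(x,z)$ into a separable Hilbert space, with $\|\phi_m\|\le1$. We require $h_\theta:=(\langle\theta,\phi_m\rangle)_{m\in[M]}\in\mathcal H$ for all $\theta$.
- **Baseline feature maps** $\phi^b_m(z)$, with $\|\phi_m^b\|\le1$ and $\langle\theta,\phi^b_m\rangle\in\mathcal G_m$ for all $\theta$.

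In source $m$, write the second-order Taylor polynomial of $\ell(Y,\cdot)$ at $\tilde h_m$ as

$$\tilde\ell(u)=a_0+a_1u-\tfrac12wu^2 .$$

The coefficients depend on the observation, and $c\le w\le C$. Set

$$N=\lfloor n/\log n\rfloor,\qquad\gamma=(\log n)^{-7},\qquad\tau=\frac1{\gamma(N-1)}\asymp\frac{(\log n)^8}{n}.$$

Divide the current fold of each source into $N$ equal batches, discarding fewer than $N$ observations. Let $\widehat{\mathbb E}_{t,m}$ be the mean over batch $t$ of source $m$. Given $q$, start from $\theta_0=0$ and compute

$$\theta_t=\theta_{t-1}+\gamma\sum_mq_m\widehat{\mathbb E}_{t,m}\big[(a_1-wh_{\theta_{t-1},m})\phi_m\big],\tag{1}$$

$$\widehat L(q)=\frac1N\sum_{t=1}^N\sum_mq_m\widehat{\mathbb E}_{t,m}\big[a_0+\tfrac12a_1h_{\theta_{t-1},m}\big].\tag{2}$$

The summand in (2) is $\tilde\ell(u)-u\tilde\ell'(u)/2$ at the current prediction $u$. For $\ell(y,u)=-(y-u)^2$ it equals $-y(y-u)$, and the pilot plays no role.

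### 3.2 Adversarial weights and interval estimation

Let $\Delta_n=\{q\in\Delta^M:nq\in\mathbb Z^M\}$. Every point of the simplex is within $M/n$ of this grid. Choose coefficients $\hat\varsigma_m\to_p\varsigma_m\in(0,\infty)$; the default is $\hat\varsigma_m=n/n_m$.

**Algorithm 1.**

1. In each fold $k$, compute $\widehat L_k(q)$ from (1)–(2) for all $q\in\Delta_n$.
2. In each fold $k$, run (1)–(2) on source $m$ alone, with weight one, pilot $\tilde b_m$ and features $\phi^b_m$. Call the result $\hat\beta_{k,m}$.
3. Put $\hat\lambda(q)=K^{-1}\sum_k\{\widehat L_k(q)-\sum_mq_m\hat\beta_{k,m}\}$ and
$$\hat q\in\operatorname*{argmin}_{q\in\Delta_n}\Big\{\hat\lambda(q)+n^{-1/3}\sum_m\hat\varsigma_mq_m^2\Big\},\qquad\widehat I=\hat\lambda(\hat q).\tag{3}$$
4. For each retained observation of source $m$, take the predictions $u$ and $u^b$ made just before its batch by the pass at $\hat q$ and by the baseline pass. Clip both to $[-B,B]$. Let $\hat\sigma_m^2$ be the sample variance of $\ell(Y,u)-\ell(Y,u^b)$, and put $\widehat{\rm SE}^2=\sum_m\hat q_m^2\hat\sigma_m^2/n_m$.

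The penalty in (3) only selects the weights. It is not included in $\widehat I$.

## 4 Theoretical Analysis

### 4.1 General features and pilots

For $v\in\mathcal H$, define the regularized approximation error

$$\mathcal A_n(v)=\min_\theta\big\{\|h_\theta-v\|_2^2+\tau\|\theta\|^2\big\}.$$

The next two assumptions are imposed in every fold.

**Assumption 2 (Approximation).** We have $\mathcal A_n(v)=o_p(1)$ for each $v\in\mathcal H$, and $\mathcal A_n(\bar h)=o_p(n^{-1/2})$. The same holds for $\mathcal G_m$, $\bar b_m$ and $\phi_m^b$ in source $m$.

**Assumption 3 (Pilots).** Either $\ell$ is quadratic in $u$, or $\|\tilde h-\bar h\|_3+\|\tilde b-\bar b\|_3=o_p(n^{-1/6})$.

Assumption 2 involves no estimation error. Its rate condition holds if some $h_\theta$ is within $o(n^{-1/4})$ of $\bar h$ and has $\|\theta\|^2=o(n^{1/2}/\log^8n)$. The number of features is unrestricted. Assumption 2 also implies that bounded elements are dense in $\mathcal H$.

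We first describe the geometry of the weights. Let

$$\delta(q)=\operatorname{dist}(q,Q^*),\qquad\operatorname{gap}(q)=\sum_mq_m\{R_m(\bar h)-I^*\}\ge0,\qquad D_q(v)=\sum_mq_m\mathbb E_m[e_mv_m].$$

**Lemma 1 (Error bound for the weights).** *Suppose Assumption 1 holds and bounded elements are dense in $\mathcal H$. Then $Q^*$ is a nonempty polytope, on which $\lambda^*=I^*$. There is a finite set $V$ of bounded elements of $\mathcal H$ such that, for all $q\in\Delta^M$ and $v\in\mathcal H$,*

$$c\,\delta(q)\le\operatorname{gap}(q)+\max_{v'\in V}D_q(v'),\qquad\operatorname{gap}(q)\le C\delta(q),\qquad|D_q(v)|\le C\delta(q)\|v\|_2.$$

The next lemma explains why the variance of the iterates causes no bias. For $\kappa>0$, define the population ridge value

$$\Lambda_\kappa(q)=\max_\theta\Big\{\sum_mq_m\mathbb E_m\tilde\ell(h_{\theta,m})-\frac\kappa2\|\theta\|^2\Big\}.$$

**Lemma 2 (Mean of one pass).** *Under Assumption 1, for large $n$ and conditionally on the other folds, $\Lambda_{2\tau}(q)\le\mathbb E\widehat L(q)\le\Lambda_\tau(q)$ for every $q$.*

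At a rough mixture, $\hat\lambda(q)$ may converge to $\lambda^*(q)$ arbitrarily slowly. The following bounds are nevertheless enough to estimate the minimum. Put $\mathbb G_m=(\widehat{\mathbb E}_m-\mathbb E_m)\psi_m$.

**Lemma 3 (Uniform expansion).** *Under Assumptions 1–3 there is $r_n=o_p(n^{-1/2})$ such that, simultaneously for $q\in\Delta_n$,*

$$\hat\lambda(q)-I^*-q^\top\mathbb G\ge c\,\delta(q)^2-r_n,$$

*and the left side is at most $r_n$ whenever $\delta(q)\le M/n$.*

Let $\bar q$ be the unique minimizer of $\sum_m\varsigma_mq_m^2$ over $Q^*$.

**Theorem 1.** *Under Assumptions 1–3, $\hat q\to_p\bar q$ and*

$$\widehat I-I^*=\sum_m\bar q_m(\widehat{\mathbb E}_m-\mathbb E_m)\psi_m+o_p(n^{-1/2}).$$

*Consequently,*

$$\sqrt n(\widehat I-I^*)\rightsquigarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\sum_m\bar q_m^2\sigma_m^2/\rho_m.$$

*Moreover, $n\widehat{\rm SE}^2\to_p\sigma^2$. If $I^*=0$, then $\sigma^2=0$.*

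Thus $\widehat I\pm z_{1-\alpha/2}\widehat{\rm SE}$ has limiting coverage $1-\alpha$ when $\sigma^2>0$. Adding a constant multiple of $1/n$ to $\widehat{\rm SE}^2$, as Wang et al. do, gives limiting coverage at least $1-\alpha$ in all cases. If the $\hat\varsigma_m$ are consistent for $\sigma_m^2/\rho_m>0$, then $\bar q$ gives the smallest such variance over $Q^*$.

Wang et al. use their assumptions to obtain $o_p(n^{-1/4})$ convergence of the adversarial learner (their Lemma 2). That rate is a special case of our conditions.

**Corollary 1 (Black-box learners).** *Suppose Assumption 1 holds, and $\mathcal H$ and each $\mathcal G_m$ contain a known sequence of bounded elements with dense span. Let $\hat h\in\mathcal H$ and $\hat b_m\in\mathcal G_m$ be learners, bounded by $B$, whose $L^2$ errors for $\bar h$ and $\bar b_m$ are $o_p(n^{-1/4})$. Then pilots and features can be built from them so that Assumptions 2 and 3 hold.*

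### 4.2 The exact smoothness threshold

Now let $(X,Z)\in[0,1]^d$, and let $\mathcal F$ and $\mathcal G_m$ contain all square-integrable functions of their arguments. Write $C^s$ for the Hölder–Zygmund space $B^s_{\infty,\infty}$, which is the usual Hölder space when $s$ is not an integer.

Put $r=\lfloor d/4\rfloor$. For a dyadic cube $J$ of side $2^{-j}$ with lower corner $t_J$, and a multi-index $|\nu|\le r$, consider the function

$$t\mapsto c_0\,(j+1)^{-1}\,1_J(t)\,\{2^j(t-t_J)\}^\nu .$$

Let $\chi(x,z)$ collect these functions over all $j\ge0$, $J$ and $\nu$. Define $\chi_Z(z)$ in the same way from cubes in the $z$-space. Choose $c_0$ so that both vectors have squared norm at most $1/2$. Take $\phi^b_m=\chi_Z$, and let $\phi_m$ consist of a shared block $\chi$ and a block $\chi_Z$ reserved for source $m$.

**Theorem 2.** *Suppose Assumption 1 holds with $\bar h_m=\bar f+\bar g_m$, where $\bar f,\bar g_m,\bar b_m\in C^s$ for some $s>d/4$. With the features above, the conclusions of Theorem 1 hold in each of the following cases.*

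*(a) The objective is quadratic and the pilots are zero. The covariate laws are arbitrary.*

*(b) The objective is any one allowed by Assumption 1, and the pilots are those of Appendix B.2. The covariate densities are bounded above and away from zero, $\mathbb E_m[\exp(|e_m|/C)\mid X,Z]\le2$, and each $\bar g_m$ maximizes the reward of source $m$ given $\bar f$.*

*In neither case does the estimator depend on $s$.*

The last condition in (b) is automatic for a source that has positive weight at some point of $Q^*$. For the other sources it specifies the choice of $\bar g_m$.

**Remark 1 (Rough sources).** Take least squares with two sources, a common covariate law and no $Z$. Let the regression functions be $\bar f+\omega$ and $\bar f-\omega$, both centered. Here $\bar f\in C^s$, and $\omega$ is any bounded measurable function orthogonal to $\bar f$. The maximin predictor is $\bar f$, so Theorem 2 applies when $s>d/4$. The rate assumption of Wang et al. would require learning $\bar f+\omega$, which has no smoothness at all.

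Since Theorem 2 concerns fixed distributions, a minimax lower bound would not show that it is sharp. We therefore prove a pointwise one, in the spirit of Ritov and Bickel (1990). It includes the endpoint $s=d/4$.

**Theorem 3.** *Take least squares, any $M$, and $\dim X\ge1$. There is a family of multi-source laws $\{P_\xi\}$ satisfying Assumption 1 with the following properties.*

- *The covariates are uniform, $I^*_\xi>0$, and $\lambda^*$ is strictly convex.*
- *We have $\bar g_m=\bar b_m=0$. The function $\bar f$ and all source regressions lie in a fixed ball of $C^{d/4}$.*
- *No sequence of estimators $T_n$ satisfies $\sqrt n(T_n-I^*_\xi)\rightsquigarrow\mathcal N(0,v_\xi)$ for every $\xi$, whatever the variances $v_\xi\in[0,\infty)$.*

## 5 Conclusion and Discussion

Root-$n$ normal inference for stable importance needs neither unique weights nor accurate learning of every mixture. For least squares in the nonparametric model, it is possible exactly when the maximin predictor and the baselines are assumed to have smoothness above $d/4$. The same smoothness suffices for other regular objectives.

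The results are asymptotic, and we report no numerical study. The logarithmic tuning was chosen for the proof, and the grid has order $n^{M-1}$ points. Practical tuning and a faster search over $q$ remain to be developed. We also do not claim uniform normality near tied weights, where non-differentiability rules out regular estimation (Hirano and Porter, 2012).

## Appendix A: Proofs for Section 4.1

### A.1 Proof of Lemma 1

The set of vectors dominated by $(R_m(h))_m$ for some bounded $h\in\mathcal H$ is convex. It does not meet the open orthant $(I^*,\infty)^M$. Separation gives $q\in\Delta^M$ with $\sum_mq_mR_m(h)\le I^*$ for all bounded $h$.

For any $q$ with this property, taking $h=\bar h$ gives $\operatorname{gap}(q)=0$. Differentiating along $\bar h+tv$ gives $D_q(v)=0$ for bounded $v$, and hence for all $v$ by density. Conversely, $\operatorname{gap}(q)=0$ and $D_q=0$ imply $\lambda^*(q)=I^*$ by concavity. Since $\lambda^*\ge I^*$ everywhere,

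$$Q^*=\{q\in\Delta^M:\operatorname{gap}(q)=0,\ D_q=0\}\ne\emptyset .$$

The map $v\mapsto(\mathbb E_m[e_mv_m])_m$ is continuous and linear into $\mathbb R^M$. By density, its range is spanned by the images of finitely many bounded elements. Let $V$ consist of these elements, their negatives and $0$. Then $Q^*$ is cut out of the simplex by the inequalities $\operatorname{gap}(q)\le0$ and $D_q(v)\le0$, $v\in V$.

Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. This is the first claim. For the other two, subtract $\operatorname{gap}(q')=0$ and $D_{q'}(v)=0$, where $q'$ is the point of $Q^*$ nearest to $q$. ∎

### A.2 Proof of Lemma 2

Fix $q$ and condition on the other folds. Include the source label in the observation $o=(m,y,x,z)$, so that $\phi,h,e,a_0,a_1,w$ are functions of $o$. The probability measures $\mathbb P_t=\sum_mq_m\widehat{\mathbb E}_{t,m}$ are i.i.d., with mean $\mathbb P=\sum_mq_m\mathbb E_m$. Put

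$$A=\mathbb P[w\,\phi\otimes\phi],\qquad\mathbf a=\mathbb P[a_1\phi],\qquad S=\mathrm{Id}-\gamma A .$$

For large $n$ we have $0\preceq S\preceq\mathrm{Id}$. Recursion (1) gives $\theta_t=\vartheta_t+\xi_t$, where

$$\vartheta_t=\gamma\sum_{j<t}S^j\mathbf a,\qquad\xi_t=\gamma\sum_{i\le t}S^{t-i}\zeta_i,\qquad\zeta_i=(\mathbb P_i-\mathbb P)[(a_1-wh_{\theta_{i-1}})\phi].$$

Exchanging the order of summation yields

$$\sum_{t=1}^N\langle\mathbf a,\xi_{t-1}\rangle=\sum_{t=1}^N\langle\vartheta_{N-t},\zeta_t\rangle .$$

Define $\tilde e=a_1-w\bar h$, $\eta_t=h_{\theta_t}-\bar h$ and $\bar\eta_t=h_{\vartheta_t}-\bar h$. Substituting the last identity into (2) gives the exact decomposition

$$\widehat L(q)=L(q)+\frac1N\sum_{t=1}^N(\mathbb P_t-\mathbb P)\tilde\ell(\bar h)+\operatorname{Rem}(q),\tag{A.1}$$

where

$$L(q)=\mathbb Pa_0+\frac1{2N}\sum_{t<N}\langle\mathbf a,\vartheta_t\rangle,$$

$$\operatorname{Rem}(q)=\frac1{2N}\sum_{t=1}^N(\mathbb P_t-\mathbb P)\big[\tilde e(\eta_{t-1}+\bar\eta_{N-t})-w\eta_{t-1}\bar\eta_{N-t}\big].$$

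The function $\bar\eta_{N-t}$ is deterministic, so the last two terms of (A.1) are martingale sums. Hence

$$\mathbb E\widehat L(q)=L(q)=\mathbb Pa_0+\tfrac12\langle\mathbf a,\varphi(A)\mathbf a\rangle,\qquad\varphi(x)=\frac\gamma N\sum_{j<N}(N-1-j)(1-\gamma x)^j.$$

We have $1-x\varphi(x)=N^{-1}\sum_{j<N}(1-\gamma x)^j$. For $0\le x\le1/\gamma$, the ratio $\varphi(x)/\{1-x\varphi(x)\}$ is therefore $\gamma$ times an average of $N-1,N-2,\dots,0$ with nonincreasing weights. It lies in $[1/(2\tau),1/\tau]$. Equivalently,

$$(x+2\tau)^{-1}\le\varphi(x)\le(x+\tau)^{-1}.$$

The lemma follows because $\Lambda_\kappa(q)=\mathbb Pa_0+\frac12\langle\mathbf a,(A+\kappa)^{-1}\mathbf a\rangle$. ∎

### A.3 Proof of Lemma 3

Steps 1–3 concern a single fold and are conditional on the other folds.

**Step 1: truncation.** Write

$$\tilde\ell(u)=\tilde\ell(\bar h)+\tilde e(u-\bar h)-\tfrac12w(u-\bar h)^2.$$

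Taylor's theorem gives $|\tilde e-e|\le C|\tilde h-\bar h|^2$ and $|\tilde\ell(\bar h)-\ell(Y,\bar h)|\le C|\tilde h-\bar h|^3$. Both differences vanish for a quadratic objective.

Replace $\tilde e$ in this representation by $\tilde e\,1\{|e|\le n^{1/4}\}$, keeping the notation. Since $e$ has a finite fourth moment, with probability tending to one this changes nothing at any observed point. Section A.2 applies equally to the modified quadratic. We now have

$$|\tilde e|\le Cn^{1/4},\qquad\mathbb E_m[\tilde e^2\mid X,Z]\le C.$$

Also, $\mathbb E_m[e_m^21\{|e_m|>n^{1/4}\}]=o(n^{-1/2})$ and $\|\tilde h-\bar h\|_4^4\le2B\|\tilde h-\bar h\|_3^3$. Assumptions 2 and 3 therefore give

$$\epsilon^2:=\mathcal A_n(\bar h)+\|\tilde e-e\|_2^2+\|\tilde\ell(\bar h)-\ell(Y,\bar h)\|_1+n^{-1}=o_p(n^{-1/2}).$$

We work on the event, of probability tending to one, that $\max_{v\in V}\mathcal A_n(v)$ is below a sufficiently small constant.

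**Step 2: the mean.** For $v\in\mathcal H$, the Cauchy–Schwarz inequality gives

$$-C(\mathbb Pv^2+\epsilon^2)\le\mathbb P\tilde\ell(\bar h+v)-q^\top\beta-I^*-\operatorname{gap}(q)-D_q(v)\le C\epsilon^2.\tag{A.2}$$

Let $\theta_q$ maximize

$$J(\theta)=\mathbb P\tilde\ell(h_\theta)-\tau\|\theta\|^2-q^\top\beta-I^*,$$

and set

$$\mathcal E(q)=L(q)-q^\top\beta-I^*,\qquad\Gamma(q)^2=\mathbb P(h_{\theta_q}-\bar h)^2+\tau\|\theta_q\|^2 .$$

By Lemma 2, $\mathcal E(q)\ge J(\theta_q)$. Abbreviate $\delta=\delta(q)$ and $\Gamma=\Gamma(q)$.

Let $\theta^\circ$ attain $\mathcal A_n(\bar h)$. Choose $v\in V$ maximizing $D_q(v)$, and let $\theta^v$ attain $\mathcal A_n(v)$. For $0\le t\le1$, (A.2) and Lemma 1 give

$$\begin{aligned}J(\theta^\circ+t\theta^v)&\ge\operatorname{gap}(q)+tD_q(v)-C\delta\{\epsilon+t\mathcal A_n(v)^{1/2}\}-C(t^2+\epsilon^2)\\&\ge ct\delta-C(t^2+\delta\epsilon+\epsilon^2).\end{aligned}$$

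Taking $t$ to be a small constant times $\delta$ shows that $\mathcal E(q)\ge c\delta^2-C\epsilon^2$.

Next, $J$ is quadratic with Hessian $-(A+2\tau)$. Therefore

$$J(\theta_q)-J(\theta^\circ)=\tfrac12\langle\theta_q-\theta^\circ,(A+2\tau)(\theta_q-\theta^\circ)\rangle\ge c\Gamma^2-C\epsilon^2.$$

The case $t=0$ above gives $J(\theta^\circ)\ge-C(\delta\epsilon+\epsilon^2)$. Averaging the two lower bounds for $\mathcal E(q)$ yields

$$\mathcal E(q)\ge c(\delta^2+\Gamma^2)-C\epsilon^2.\tag{A.3}$$

For an upper bound, combine Lemma 2, (A.2) and Lemma 1:

$$\mathcal E(q)\le\max_\theta\{C\delta(1+\|\theta\|)-\tau\|\theta\|^2/2\}+C\epsilon^2\le C(\delta+\delta^2/\tau+\epsilon^2).$$

In particular,

$$\mathcal E(q)\le C\epsilon^2\qquad\text{if }\delta\le M/n.\tag{A.4}$$

We also need bounds on the mean path. Write $\|x\|_A^2=\langle x,Ax\rangle$, which is comparable to $\mathbb Ph_x^2$. Since $\gamma\|x\|_A^2\le\|x\|^2-\|Sx\|^2$, telescoping gives

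$$\gamma\sum_{j\ge0}\|S^jx\|_A^2\le\|x\|^2.\tag{A.5}$$

From $\mathbf a=(A+2\tau)\theta_q$ we obtain

$$\vartheta_t-\theta_q=-S^t\theta_q+2\tau\gamma\sum_{j<t}S^j\theta_q .$$

For $t<N$ we have $\tau\gamma t\le1$, so $\|\vartheta_t\|\le4\|\theta_q\|$. By (A.5), the first term on the right has squared $A$-norm at most $\tau\|\theta_q\|^2$ on average over $t<N$. By (A.5) and Cauchy–Schwarz, the second has squared $A$-norm at most $4\tau\|\theta_q\|^2$.

Put $G=n^{1/4}+\sqrt n\,\Gamma$. Using $1/\tau\le\gamma n$, we conclude that

$$\sum_{t<N}\mathbb P\bar\eta_t^2\le CG^2,\qquad\max_{t<N}\sup_o|\bar\eta_t(o)|\le C\sqrt\gamma\,G.\tag{A.6}$$

**Step 3: the fluctuations.** Let $p=2M\log(n+1)$, and let $\|\cdot\|_{(p)}$ be the $L^p$ norm over the batches.

We use the following case of Pinelis (1994, Theorem 4.1). For a martingale in a separable Hilbert space, with increments $d_t$, and $p\ge2$,

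$$\Big\|\sum_td_t\Big\|_{(p)}\le Cp\Big\{\Big\|\Big(\sum_t\mathbb E_{t-1}|d_t|^2\Big)^{1/2}\Big\|_{(p)}+\big\|\max_t|d_t|\big\|_{(p)}\Big\},$$

where $C$ is absolute. Suppose $F_t(o)$, $t\le N$, depends only on batches before $t$. Jensen's inequality and $N^{1/p}\le C$ then give

$$\Big\|\sum_t(\mathbb P_t-\mathbb P)F_t\Big\|_{(p)}\le Cp\Big\{\Big\|\Big(\sum_t\mathbb P|F_t|^2\Big)^{1/2}\Big\|_{(p)}+\sup_{t,o}\|F_t(o)\|_{(p)}\Big\}.\tag{A.7}$$

We apply (A.7) three times. Define

$$T=\max_{t<N}\sup_o\|\eta_t(o)\|_{(p)},\qquad U=\Big\|\Big(\sum_{t<N}\mathbb P\eta_t^2\Big)^{1/2}\Big\|_{(p)}.$$

Both are finite after truncation. Recall that $\eta_t=\bar\eta_t+h_{\xi_t}$, $|\tilde e|\le CG$ and $p\sqrt\gamma\to0$.

*Pointwise error.* Fix $t<N$ and $\|x\|\le1$. Then

$$\langle x,\xi_t\rangle=\sum_{i\le t}(\mathbb P_i-\mathbb P)F_i,\qquad F_i=\gamma(\tilde e-w\eta_{i-1})h_{S^{t-i}x}.$$

Minkowski's inequality and (A.5) give

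$$\Big\|\sum_i\mathbb PF_i^2\Big\|_{(p/2)}\le C\gamma^2(G+T)^2\sum_i\|S^{t-i}x\|_A^2\le C\gamma(G+T)^2.$$

Also $\|F_i(o)\|_{(p)}\le C\gamma(G+T)$. Take $x$ to be any value of $\phi$ and use (A.6). This gives $T\le C\sqrt\gamma\,G+Cp\sqrt\gamma(G+T)$, and so

$$T\le Cp\sqrt\gamma\,G.$$

*Integrated error.* The vector $(A^{1/2}\xi_t)_{t<N}$ equals $\sum_i(\mathbb P_i-\mathbb P)F_i$, with

$$F_i=\gamma(\tilde e-w\eta_{i-1})\big(1\{t\ge i\}A^{1/2}S^{t-i}\phi\big)_{t<N}.$$

By (A.5), $|F_i|\le\sqrt\gamma\,|\tilde e-w\eta_{i-1}|$. Thus (A.6) and (A.7) give $U\le CG+Cp\sqrt\gamma(\sqrt n+U+G+T)$, and so

$$U\le C(G+p\sqrt{\gamma n}).\tag{A.8}$$

*The remainder.* Take $F_t=\tilde e(\eta_{t-1}+\bar\eta_{N-t})-w\eta_{t-1}\bar\eta_{N-t}$. The functions $\eta_t$ and $\bar\eta_t$ do not depend on the $y$-coordinate of $o$, so we may use the conditional second moment bound on $\tilde e$. Minkowski's inequality and (A.6) give

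$$\Big\|\sum_t\mathbb P[\eta_{t-1}^2\bar\eta_{N-t}^2]\Big\|_{(p/2)}\le CT^2G^2.$$

The two terms in braces in (A.7) are therefore at most $C(U+G+TG)$ and $CG(T+\sqrt\gamma\,G)$. Since $G\ge n^{1/4}$, both are at most $Cp\sqrt\gamma\,G^2$. Hence

$$\|\operatorname{Rem}(q)\|_{(p)}\le\frac{Cp^2\sqrt\gamma\,G^2}{N}\le\frac{C\{n^{-1/2}+\Gamma(q)^2\}}{\sqrt{\log n}}.$$

The grid satisfies $|\Delta_n|^{1/p}\le C$. Taking a maximum over the grid therefore costs only a constant factor in $L^p$, and

$$\max_{q\in\Delta_n}\frac{|\operatorname{Rem}(q)|}{n^{-1/2}+\Gamma(q)^2}=o_p(1).\tag{A.9}$$

**Step 4: combining the folds.** In the middle term of (A.1), replacing $\tilde\ell(\bar h)$ by $\ell(Y,\bar h)$ costs $o_p(n^{-1/2})$, by the conditional Markov inequality. Restoring the $o(n)$ discarded observations costs $o_p(n^{-1/2})$, by Chebyshev's inequality. Both errors are uniform in $q$, because this term is linear in $q$.

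Each baseline pass is the one-source case of Steps 1–3, with $\mathcal H=\mathcal G_m$, $I^*=0$ and $\delta=0$. In that case (A.3) and (A.4) give $|\mathcal E|+\Gamma^2\le C\epsilon^2$. Thus

$$K^{-1}\sum_k\hat\beta_{k,m}=\beta_m+(\widehat{\mathbb E}_m-\mathbb E_m)\ell(Y,\bar b_m)+o_p(n^{-1/2}).$$

Now average (A.1) over the folds. By (A.3) and (A.9), uniformly on $\Delta_n$,

$$\hat\lambda(q)-I^*-q^\top\mathbb G\ge c\Big\{\delta(q)^2+\sum_k\Gamma_k(q)^2\Big\}-o_p(n^{-1/2}).\tag{A.10}$$

If $\delta(q)\le M/n$, then (A.3) and (A.4) give $|\mathcal E|+\Gamma^2\le C\epsilon^2$ in every fold. The left side of (A.10) is then $o_p(n^{-1/2})$, uniformly over such $q$. ∎

### A.4 Proof of Theorem 1

Write $\hat\delta=\delta(\hat q)$. Let $q'$ be a grid point within $M/n$ of the projection of $\hat q$ onto $Q^*$. The penalty in (3) is $O_p(n^{-1/3})$-Lipschitz, and $\mathbb G=O_p(n^{-1/2})$. Comparing $\hat q$ with $q'$ and using Lemma 3 gives

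$$\widehat I-I^*-\hat q^\top\mathbb G\le O_p(n^{-1/3})\,\hat\delta+o_p(n^{-1/2}).$$

Together with (A.10), this implies

$$\hat\delta^2+\sum_k\Gamma_k(\hat q)^2=o_p(n^{-1/2}),\qquad\widehat I=I^*+\hat q^\top\mathbb G+o_p(n^{-1/2}).$$

Next compare $\hat q$ with a grid point within $M/n$ of $\bar q$. This gives

$$\sum_m\hat\varsigma_m\hat q_m^2\le\sum_m\hat\varsigma_m\bar q_m^2+O_p(n^{-1/6}).$$

Since $\hat\delta\to_p0$ and $\bar q$ is the unique minimizer on the compact set $Q^*$, we have $\hat q\to_p\bar q$. The expansion follows, and so does the normal limit.

For the standard error, apply (A.8) with a maximum over the grid. At $q=\hat q$ this gives

$$\frac1N\sum_{t<N}\mathbb P\eta_t^2=O_p\big[\{n^{-1/2}+\Gamma(\hat q)^2+p^2\gamma\}\log n\big]=o_p(1).$$

Azuma's inequality and a union bound show that $N^{-1}\sum_t(\mathbb P_t-\mathbb P)\min(\eta_{t-1}^2,1)=o_p(1)$, uniformly on the grid. So if $\bar q_m>0$, the sample mean of $\min(\eta_{t-1}^2,1)$ in source $m$ tends to zero in probability. The same holds for every baseline pass.

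A clipped prediction $u$ satisfies

$$|\ell(Y,u)-\ell(Y,\bar h)|\le C(1+|e|)\min(|\eta_{t-1}|,1).$$

Cauchy–Schwarz and the fourth moment of the score now give $\hat\sigma_m^2\to_p\sigma_m^2$ when $\bar q_m>0$. The same inequality gives $\hat\sigma_m^2=O_p(1)$ for all $m$. Hence $n\widehat{\rm SE}^2\to_p\sigma^2$.

Finally, suppose $I^*=0$. Then both $\bar h$ and $\bar b\in\mathcal H$ maximize $\sum_m\bar q_mR_m$. Strict concavity gives $\bar h_m=\bar b_m$ almost surely whenever $\bar q_m>0$, so $\sigma^2=0$. ∎

### A.5 Proof of Corollary 1

Let $v_1,v_2,\dots$ be the given sequence in $\mathcal H$, scaled to be bounded by one. Take $\tilde h=\hat h$ and

$$\phi_m=\big(\hat h_m/(2B),\ 2^{-1}v_{1,m},\dots,2^{-n}v_{n,m}\big).$$

Then $\|\phi_m\|\le1$. Density and $\tau\to0$ give $\mathcal A_n(v)\to0$ for every $v$. Using only the first coordinate gives $\mathcal A_n(\bar h)\le\|\hat h-\bar h\|_2^2+4B^2\tau$. Also $\|\hat h-\bar h\|_3^3\le2B\|\hat h-\bar h\|_2^2$. The baselines are treated in the same way. ∎

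## Appendix B: Proofs for Section 4.2

Since the spaces $C^s$ are nested, in proving Theorem 2 we may take $s$ non-integer with $d/4<s<\min(d/2,r+1)$.

### B.1 Approximation, and proof of Theorem 2(a)

Dyadic step functions are dense in $L^2$ of any finite Borel measure on the cube. Each of them is a finite combination of features. This gives $\mathcal A_n(v)\to0$ for every $v\in\mathcal H$.

For $f\in C^s$, let $f_j$ be its piecewise Taylor approximation on the cubes of level $j$, and put $f_{-1}=0$. Then $\|f-f_j\|_\infty\le C2^{-js}$. On each such cube, $f_j-f_{j-1}$ has coefficients $O(2^{-js})$ in the rescaled monomials. Telescoping gives $f_j=\langle\theta,\chi\rangle$ with

$$\|\theta\|^2\le C\sum_{i\le j}(i+1)^22^{i(d-2s)}\le C(j+1)^22^{j(d-2s)}.$$

The same bound holds for functions of $z$, which involve fewer cubes. Choosing $2^{jd}\asymp n$ gives

$$\mathcal A_n(\bar h)\le Cn^{-2s/d}(\log n)^{10}=o(n^{-1/2}),$$

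and likewise for the baselines. Thus Assumption 2 holds, which proves (a). ∎

### B.2 Pilots, and proof of Theorem 2(b)

It remains to verify Assumption 3. All sample means in this subsection use the training folds, and integrals are with respect to Lebesgue measure.

Partition $[0,1]^d$ into congruent cubes of volume $\mathsf v\asymp n^{-2/3}\log^2n$, and put

$$\varepsilon=\sqrt{\log n/(n\mathsf v)}=o(n^{-1/6}).$$

A *slab* is the union of all cubes with the same $z$-projection. Let $\mathcal S$ be the piecewise polynomials of degree at most $r$, and let $\mathcal S_Z$ be those that depend only on $z$. Define

$$\mathcal C_Z=\{g\in\mathcal S_Z:\|g\|_\infty\le3B\},$$

$$\mathcal C_l=\{(f+g_m)_m:f\in\mathcal S,\ \|f\|_\infty\le3B,\ g_m\in\mathcal C_Z,\ g_l=0\}.$$

Piecewise Taylor approximation gives $h^\circ\in\bigcap_l\mathcal C_l$ and $b_m^\circ\in\mathcal C_Z$ within $o(\varepsilon)$ of $\bar h$ and $\bar b_m$ in supremum norm.

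The pilots are constructed as follows.

1. Maximize $\widehat{\mathbb E}_m\ell(Y,b)$ over $\mathcal C_Z$. Call the maximizer $\check b_m$ and the maximum $\check\beta_m$.
2. Let $\check q$ minimize $\check\lambda(q)=\max_{h\in\mathcal C_1}\sum_mq_m\{\widehat{\mathbb E}_m\ell(Y,h_m)-\check\beta_m\}$. Let $l$ index a largest coordinate of $\check q$.
3. Let $\check h$ maximize $\sum_m\check q_m\widehat{\mathbb E}_m\ell(Y,h_m)$ over $\mathcal C_l$.
4. Let $\check g_m$ maximize $\widehat{\mathbb E}_m\ell(Y,\check h_l+g)$ over $\mathcal C_Z$.

The pilots $\tilde h_m$ and $\tilde b_m$ are $\check h_l+\check g_m$ and $\check b_m$, clipped to $[-B,B]$.

**A score bound.** With probability tending to one,

$$\big|(\widehat{\mathbb E}_m-\mathbb E_m)[\ell'(Y,u)v]\big|\le C\varepsilon\int|v|\quad\text{for all }m\text{ and all }u,v\in\mathcal S\text{ with }\|u\|_\infty\le6B.\tag{B.1}$$

To see this, fix a cube and a rescaled monomial $v$ on it. Bernstein's inequality bounds the left side by $C(\sqrt{\mathsf v\log n/n}+\log n/n)\le C\mathsf v\varepsilon$, with failure probability an arbitrarily high power of $1/n$. Take a union bound over cubes, monomials and a polynomial-size net for the restriction of $u$ to the cube. The net suffices because $\ell'$ is Lipschitz in $u$. Equivalence of norms on polynomials, followed by summation over cubes, gives (B.1).

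By the mean value theorem, (B.1) implies

$$\widehat{\mathbb E}_m[\ell'(Y,u)v]=\mathbb E_m[e_mv]-\mathbb E_m[\omega_m(u-h^\circ_m)v]+O\Big(\varepsilon\int|v|\Big),\tag{B.2}$$

where $c\le\omega_m\le C$ depends on $u$. The same holds with $\bar b_m,b_m^\circ$ in place of $\bar h_m,h_m^\circ$.

We will also use the following consequence of norm equivalence. If $v$ is a polynomial of degree at most $r$ on a cube, or such a polynomial in $z$ on a slab, then

$$\int v^2\le t\int|v|\quad\Longrightarrow\quad\|v\|_\infty\le Ct.\tag{B.3}$$

**Baselines.** Let $v$ equal $\check b_m-b_m^\circ$ on one slab and zero elsewhere. Then $\check b_m-v\in\mathcal C_Z$, so optimality gives $\widehat{\mathbb E}_m[\ell'(Y,\check b_m)v]\ge0$. Since $\mathbb E_m[\ell'(Y,\bar b_m)\mid Z]=0$, (B.2) and (B.3) give $\|\check b_m-\bar b_m\|_\infty=O_p(\varepsilon)$. Integrate (B.1) along the segment from $b_m^\circ$ to $\check b_m$, and use $n^{-1/2}=O(\varepsilon^2)$. This gives $\check\beta_m=\beta_m+O_p(\varepsilon^2)$.

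**Weights.** Integrating (B.1) from $h^\circ$ to $h\in\mathcal C_1$ gives

$$\widehat{\mathbb E}_m\ell(Y,h_m)-\check\beta_m=R_m(h)+O_p\big[\varepsilon\{\mathbb E_m(h_m-\bar h_m)^2\}^{1/2}+\varepsilon^2\big],$$

uniformly in $h$. By the curvature bounds, the objective defining $\check\lambda$ therefore satisfies (A.2), with $O_p(\varepsilon)$ in place of $\epsilon$. In particular, $\check\lambda\le I^*+O_p(\varepsilon^2)$ on $Q^*$.

For $v\in V$, let $v'$ be its cube-wise average. Then $v'$ is uniformly bounded, $v'\to v$ in $L^2$, and $h^\circ+tv'\in\mathcal C_1$ for small $t$. Taking $t$ to be a small constant times $\delta(q)$, exactly as in Step 2 of Section A.3, gives

$$\check\lambda(q)\ge I^*+c\,\delta(q)^2-O_p(\varepsilon^2)$$

uniformly in $q$. Thus $\delta(\check q)=O_p(\varepsilon)$.

**Shared effect.** Optimality of $\bar g_m$ means that $\mathbb E_m[e_m\mid Z]=0$. For $v\in\mathcal H$, we therefore have $D_q(v)=\sum_mq_m\mathbb E_m[e_mv_l]$. Subtracting the same expression at the nearest point of $Q^*$ gives $|D_{\check q}(v)|\le O_p(\varepsilon)\int|v_l|$.

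Put $\eta=\check h-h^\circ$ and recall that $\check q_l\ge1/M$. Whenever $\check h-v\in\mathcal C_l$, optimality and (B.2) give

$$\sum_m\check q_m\mathbb E_m[\omega_m\eta_mv_m]\le O_p(\varepsilon)\sum_m\check q_m\int|v_m|,\tag{B.4}$$

where the $O_p(\varepsilon)$ factor does not depend on $v$.

First take $v=\eta$ on one slab and zero elsewhere. Then (B.4) shows that the average of $\sum_m\check q_m\eta_m^2$ over that slab is $O_p(\varepsilon^2)$. The difference $\eta_m-\eta_l$ is a polynomial in $z$ on the slab, and $\check q_m\le\check q_l$. Norm equivalence gives $\check q_m\|\eta_m-\eta_l\|_\infty^2=O_p(\varepsilon^2)$, and hence $\check q_m\|\eta_m-\eta_l\|_\infty=O_p(\varepsilon)$.

Next take every $v_m$ equal to $\eta_l$ on one cube and zero elsewhere. This changes only the shared component, so it is feasible. Writing $\eta_m=\eta_l+(\eta_m-\eta_l)$ in (B.4) gives $\int\eta_l^2\le O_p(\varepsilon)\int|\eta_l|$ on that cube. By (B.3), $\|\check h_l-\bar h_l\|_\infty=O_p(\varepsilon)$.

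**Adjustments.** Repeat the baseline argument for $\check g_m$, with comparator $h_m^\circ-h_l^\circ$ and with $\mathbb E_m[e_m\mid Z]=0$. The error in the offset $\check h_l$ adds only $O_p(\varepsilon)\int|v|$ to (B.2). Hence $\|\check h_l+\check g_m-\bar h_m\|_\infty=O_p(\varepsilon)$.

Clipping does not increase these errors, and $\varepsilon=o(n^{-1/6})$. Assumption 3 follows. ∎

### B.3 Proof of Theorem 3

The perturbation is the usual random-sign construction (Birgé and Massart, 1995; Robins et al., 2009). A category argument makes the bound pointwise.

**The family.** Let $(X,Z)$ be uniform in every source, and let $Y\in\{-1,1\}$ have conditional mean $\mu_m$. Let $p_j(x_1)$ be the Legendre polynomial of degree $j$ on $[0,1]$, scaled to have supremum norm $1/4$.

Take compactly supported orthonormal tensor-product wavelets of smoothness greater than $d/4$. Use those whose factor in $x_1$ is a mother wavelet with vanishing moments through order $M$. At each sufficiently high level $j$, select $k_j\asymp2^{jd}$ of them, denoted $W_{ji}$, with disjoint supports inside the cube. For $\xi_{ji}\in\{-1,0,1\}$, set

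$$\omega_\xi=\sum_j\alpha_j\sum_i\xi_{ji}W_{ji},\qquad\alpha_j=c_12^{-3jd/4},$$

$$\mu_1=p_1+\omega_\xi,\qquad\mu_m=2p_1+p_m\quad(m\ge2).$$

By the wavelet characterization of Hölder–Zygmund spaces (Meyer, 1992), the functions $\omega_\xi$ lie in a fixed ball of $C^{d/4}$. Choose $c_1$ so that $\|\omega_\xi\|_\infty<\|p_1\|_2$ for all $\xi$.

Each $\mu_m$ integrates to zero in $x_1$. Hence $\bar b_m=0$, $R_m(h)=\int(2\mu_mh_m-h_m^2)$, and $\lambda^*(q)=\int(\sum_mq_m\mu_m)^2$. The last function is strictly convex because the $\mu_m$ are linearly independent.

The predictor $\mu_1$ maximizes $R_1$, with value $\|p_1\|_2^2+\|\omega_\xi\|_2^2$. In each other source its reward is $3\|p_1\|_2^2-\|\omega_\xi\|_2^2$, which is larger. Thus

$$\bar f=\mu_1,\qquad\bar g_m=0,\qquad I_\xi^*=\|p_1\|_2^2+\|\omega_\xi\|_2^2.$$

**A mixture bound.** Suppose $\xi^0$ vanishes at level $j$. Replacing that level by independent random signs raises $I^*$ by exactly $\Delta_j=k_j\alpha_j^2$.

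For two sign vectors $\xi$ and $\xi'$, the one-observation likelihood ratios in source 1 have inner product

$$1+\alpha_j^2\sum_i\xi_{ji}\xi'_{ji}\int\frac{W_{ji}^2}{1-(\mu_1^0)^2}.$$

Each integral is at most $2$. The $\chi^2$ divergence of the mixture from the sample law at $\xi^0$ therefore satisfies

$$1+\chi^2\le\{\cosh(2n\alpha_j^2)\}^{k_j}\le\exp(2n^2\alpha_j^4k_j).$$

Fix $t\in(0,1]$ and take $n=\lceil t^2/\Delta_j^2\rceil$. Since $k_j^3\alpha_j^4\asymp1$, the exponent is at most $Ct^4$ for large $j$. The total variation distance is then at most $C_0t^2$, where $C_0$ does not depend on $\xi^0$, $j$ or $t$.

**The category argument.** Suppose that estimators $T_n$ as in the theorem exist. In the product topology, the set of all $\xi$ is a compact metric space, and $\xi\mapsto\omega_\xi$ is continuous in supremum norm. So $I^*_\xi$ is continuous, and for each $n$ the sample law is continuous in total variation.

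For $t\in\{1,1/2,1/3,\dots\}$ and $n_0\ge1$, let $F_{t,n_0}$ be the set of $\xi$ such that

$$P_\xi\big\{\pm\sqrt n(T_n-I_\xi^*)>t/3\big\}\le\tfrac12-C_0t^2\qquad\text{for both signs and all }n\ge n_0.$$

These probabilities are lower semicontinuous in $\xi$, so $F_{t,n_0}$ is closed. For fixed $\xi$ their limits are at most $\frac12-c_\xi t$ for small $t$, with $c_\xi>0$. The countably many sets $F_{t,n_0}$ therefore cover the space. By Baire's theorem, one of them contains a cylinder, that is, all $\xi$ with finitely many prescribed coordinates.

Choose $\xi^0$ in this cylinder, vanishing at all high levels. Take $j$ so large that every level-$j$ modification stays in the cylinder and $n=\lceil t^2/\Delta_j^2\rceil\ge n_0$. Then $\sqrt n\Delta_j\ge t$.

The event $\{T_n>I^*_{\xi^0}+\Delta_j/2\}$ has probability at most $\frac12-C_0t^2$ at $\xi^0$. Under every sign modification it has probability at least $\frac12+C_0t^2$. The total variation distance from the mixture is thus at least $2C_0t^2$, a contradiction. ∎
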